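\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Bounding the Estimation Error for Stochastic Linear Combination of Non-linear Regressions Simply and Directly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Guo, Guan, Li and Xu estimate the \textit{Stochastic Linear Combination of Non-linear Regressions} model by rescaling least squares. For $n$ samples in dimension $p$, their main result bounds the error by $O(\sqrt{p/n})$ in $\ell_2$-norm for Gaussian variates, and by $O(1/\sqrt p+\sqrt{p/n})$ in $\ell_\infty$-norm for bounded sub-Gaussian variates. Their proof relies on the zero-bias transformation, on uniform concentration of a non-linear function over a $p$-dimensional ball, and on quoted bounds for least squares. We give a short, self-contained proof of both cases and of their sub-sampled versions. One Taylor expansion replaces the zero-bias transformation, one integral in one variable replaces the concentration over a ball, and all probability estimates come from a single scalar inequality. The proof needs only $n\ge Cp$ samples and improves the dependence on the true parameter. It also restores a term missing from the published sub-Gaussian bound, which is false as printed for parameters near zero.
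\end{abstract}
\end{frontmatter}

\section{Introduction}
Wang et al.\ \cite{wang} introduced the following model, which is related to non-linear regression, index models and two-layer neural networks.

\begin{definition}[Stochastic Linear Combination of Non-linear Regressions]\label{def:model}
Let $x\in\R^p$ be a centered random vector. Let $z_1,\dots,z_k$ be i.i.d.\ with mean $0$ and variance $1$, independent of $x$, and let $\epsilon$ be centered and independent of $(x,z_1,\dots,z_k)$. For known link functions $f_1,\dots,f_k$, put
\[
y=\sum_{j=1}^k z_jf_j(\ip{x}{\beta_j^*})+\epsilon .
\]
We observe $n$ independent copies $(x_i,y_i,\{z_{i,j}\}_{j=1}^k)$ and wish to recover $\beta_1^*,\dots,\beta_k^*$.
\end{definition}

The estimator of \cite{wang} regresses $z_jy$ on $x$ and multiplies the result by a root of a scalar equation. The main result of that paper is an error bound with a Gaussian case \cite[Theorem 2]{wang} and a sub-Gaussian case \cite[Theorem 5]{wang}. Its proof meets two difficulties. Least squares is biased when $x$ is not Gaussian, and this is handled by conditional zero-bias couplings. The scalar equation reuses the data, and this is handled by a quoted uniform law of large numbers over a ball in $\R^p$. We ask:

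{\bf Can these bounds be proved from scratch, without either tool?}

They can. The proof has three ingredients.
\begin{enumerate}
\item We bound the bias by expanding the link function to first order in one coordinate.
\item In the scalar equation, Cauchy--Schwarz lets us replace the estimated least squares vector by the population one. Only the scale then varies, and we bound the supremum over the scale by the integral of a derivative.
\item We compare the empirical root directly with the true scale, without an intermediate population root. One identity then gives the Gaussian, sub-Gaussian and sub-sampled bounds \cite[Theorems 2, 3, 5 and 6]{wang}.
\end{enumerate}
The argument also gives more. In the sub-Gaussian case the sample size condition becomes $n\ge Cp$. In the Gaussian case a factor $\max\{1,\|\beta_j^*\|_2\}$ disappears. The derivative $f_j'$ need not be bounded.

Two points in the published statements need care. The Gaussian statement has to specify a root (Remark \ref{rem:gauss}). The sub-Gaussian bound lacks a term that matters only for small $\|\beta_j^*\|_\infty$ (Remark \ref{rem:sub}). We show by examples that neither amendment can be avoided.

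Section \ref{sec:related} discusses earlier work and Section \ref{sec:prelim} sets out the assumptions. The results are stated in Sections \ref{sec:gauss} and \ref{sec:sub} and proved in Section \ref{sec:proofs}. Section \ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
That least squares recovers the direction of an index vector goes back to Brillinger \cite{brillinger} for Gaussian variates, and to Li and Duan \cite{liduan} for variates with linear conditional means. The scaled least squares estimator is due to Erdogdu, Bayati and Dicker \cite{erdogdu}, who analyzed it for generalized linear problems through the zero-bias transformation \cite{gr}. The analysis in \cite{wang} follows theirs, quoting a uniform concentration lemma from \cite{erdogdu} and least squares bounds from \cite{dhillon}. The private version in \cite{ldp} also uses zero-biasing. We keep the outline of \cite{erdogdu,wang}: prove approximate proportionality, then locate the root from a lower bound on a slope. The matrix estimate \eqref{eq:h} is taken from \cite{wang}.

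For i.i.d.\ non-Gaussian coordinates, Goldstein and Wei \cite{gw} bound the bias with Stein kernels and zero-bias couplings. Ai, Lapanowski, Plan and Vershynin \cite{ai} use Lindeberg replacement, with three derivatives of the link. Our expansion is the classical leave-one-out step of Stein's method \cite{stein} and involves no Gaussian comparison vector. Inequality \eqref{eq:b} is Bessel's inequality, which appears for sign responses in \cite[Lemma 4.4]{ai}.

Lemmas \ref{lem:mgf} and \ref{lem:net}, and their use for sample covariances, are standard \cite{vershynin}; we include the proofs. For logistic regression, Chen and Mazumdar \cite{cm} also split a scale equation into a one-dimensional process and a remainder, and control both by covering arguments. Bounding a supremum by the integral of a derivative is the one-dimensional Sobolev inequality. None of these devices is new. Our contribution is to show that they suffice for the whole theorem.

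\section{Preliminaries}\label{sec:prelim}
\begin{definition}[Sub-Gaussian]
For a random variable $Z$, let $\|Z\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\E|Z|^q)^{1/q}$. For a random vector $\xi$, let $\|\xi\|_{\psi_2}=\sup_{\|w\|_2=1}\|\ip{\xi}{w}\|_{\psi_2}$.
\end{definition}

\begin{lemma}[cf.\ {\cite[Lemma 5.15]{vershynin}}]\label{lem:mgf}
Suppose $(\E|Z|^q)^{1/q}\le Kq$ for all $q\ge1$. If $\bar Z$ is the average of $N\ge(4eK)^2p$ independent copies of $Z$, then
\[
\E\exp\big(\sqrt{Np}\,|\bar Z-\E Z|\big)\le 2\exp(8e^2K^2p).
\]
\end{lemma}
\begin{proof}
We have $\E|Z-\E Z|^q\le(2Kq)^q$ and $q!\ge(q/e)^q$. So for $|\alpha|\le1/(4eK)$,
\[
\E e^{\alpha(Z-\E Z)}\le1+\sum_{q\ge2}(2eK|\alpha|)^q\le\exp(8e^2K^2\alpha^2).
\]
Raise this to the power $N$ and add the two cases $\alpha=\pm\sqrt{p/N}$.
\end{proof}

\begin{lemma}[{\cite[Lemmas 5.2 and 5.4]{vershynin}}]\label{lem:net}
There is a set $\mathcal W$ of at most $9^D$ unit vectors in $\R^D$ such that $\|A\|_2\le2\max_{w\in\mathcal W}|w^TAw|$ for every symmetric $D\times D$ matrix $A$.
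\end{lemma}
\begin{proof}
Take a maximal $1/4$-separated subset of the sphere. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, which gives the count. Moving a unit vector $w$ to the nearest point of the set changes $w^TAw$ by at most $\|A\|_2/2$.
\end{proof}

Throughout, $\Sigma=\E[xx^T]$ is invertible, $v=\Sigma^{-1/2}x$, and
\[
\beta_j^{ols}=\Sigma^{-1}\E[z_jyx],\qquad \ell_j(t)=t\,\E f_j'(t\ip{x}{\beta_j^{ols}}).
\]
The following assumptions, made for every $j\in[k]$, are among the hypotheses of both cases in \cite{wang}.

\begin{assumption}\label{a1}
$\|v\|_{\psi_2}\le\kappa$ and $\|z_jy\|_{\psi_2}\le\gamma$.
\end{assumption}
\begin{assumption}\label{a2}
$f_j'$ is $G$-Lipschitz and $\E f_j'(\ip{x}{\beta_j^*})\ne0$. We call $c_j=1/\E f_j'(\ip{x}{\beta_j^*})$ the true scale.
\end{assumption}
\begin{assumption}\label{a3}
$\ell_j(\bar c_j)>1+\eta$ for some $\bar c_j,\eta>0$.
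\end{assumption}

\paragraph{Notations}
For a matrix, $\|\cdot\|_q$ is the $\ell_q$ operator norm. We write $\lambda$ for the smallest eigenvalue of $\Sigma$, and
\[
\rho_q=\|\Sigma\|_q\|\Sigma^{-1}\|_q,\qquad \tau=\|\Sigma^{1/2}\|_\infty\|\Sigma^{-1/2}\|_\infty,\qquad B_j=\|\beta_j^*\|_\infty .
\]
The letter $C$ denotes a sufficiently large constant that may change between occurrences. It depends only on $\kappa,\gamma,G,\eta,\bar c_j$ and, in the error bounds, on $c_j$ and the constants $M,r$ introduced below. All of these are treated as constants in \cite{wang} too.

\section{Gaussian Case}\label{sec:gauss}
The estimator rests on Brillinger's identity.

\begin{theorem}[\cite{brillinger,wang}]\label{thm:stein}
If $x\sim\mathcal N(0,\Sigma)$ and Assumption \ref{a2} holds, then $\beta_j^*=c_j\beta_j^{ols}$ and $\ell_j(c_j)=1$.
\end{theorem}

Algorithm \ref{alg} estimates the two factors in turn. Taking $S=[n]$ gives Option 1 of \cite{wang}, and a random subset $S$ gives Option 2. As there, the guarantees concern an exact root of the scalar equation.

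\begin{algorithm}[ht]
\caption{Scaled least squares \cite{erdogdu,wang}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $S\subseteq[n]$ of size $m$, independently of the data.
\FOR{$j=1,\dots,k$}
\STATE Compute $\tilde\beta_j^{ols}=\big(\frac1m\sum_{i\in S}x_ix_i^T\big)^{-1}\frac1n\sum_{i=1}^nz_{i,j}y_ix_i$.
\STATE Find a root $\hat c_j>0$ of $\hat\ell_j-1$, where $\hat\ell_j(t)=\frac tn\sum_{i=1}^nf_j'(t\ip{x_i}{\tilde\beta_j^{ols}})$.
\STATE Output $\hat\beta_j=\hat c_j\tilde\beta_j^{ols}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gauss}
Let $x\sim\mathcal N(0,\Sigma)$, let Assumptions \ref{a1}--\ref{a3} hold, and let $m\ge Cp$. With probability at least $1-ke^{-p}$, the following hold for all $j\in[k]$.
\begin{enumerate}
\item[(a)] Each of $\ell_j-1$ and $\hat\ell_j-1$ has a root in $(0,\bar c_j)$.
\item[(b)] If $c_j>0$ and $|\ell_j'|\ge M>0$ on $[0,c_j]$, then the smallest positive root $\hat c_j$ gives
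\[
\|\hat\beta_j-\beta_j^*\|_2\le C\lambda^{-1/2}\sqrt{p/m}.
\]
If also $|\ell_j'|\ge M$ on $[0,\bar c_j]$, then every root $\hat c_j\in(0,\bar c_j)$ gives this bound.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:gauss}
This gives \cite[Theorems 2 and 3]{wang} without their factor $\max\{1,\|\beta_j^*\|_2\}$, and with failure probability $ke^{-p}$ in place of $4ke^{-p}$. The condition $m\ge Cp$ is needed there too, in the least squares lemmas.

Those statements leave the roots unspecified. Their proof takes $c_j$ to be the true scale, as we do, and uses a lemma that assumes the slope bound on all of $[0,\bar c_j]$. We also cover the stated interval $[0,c_j]$, where a choice of root is unavoidable. For example, if $f_j(t)=t+10\sin t$ and $\|\Sigma^{1/2}\beta_j^{ols}\|_2=5$, then $\ell_j(t)=t(1+10e^{-25t^2/2})$. Its slope is at least $1$ on $[0,0.2]$, and it crosses $1$ in each of $(0,0.2)$, $(0.2,0.6)$ and $(0.6,2)$. Each crossing $t$ gives a different parameter $t\beta_j^{ols}$ with the same least squares vector.
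\end{remark}

\section{Extension to Sub-Gaussian Case}\label{sec:sub}
For non-Gaussian variates we use the same design conditions as \cite{wang}.

\begin{assumption}\label{a4}
We have $\|x\|_2\le r$ almost surely, and $\Sigma^{1/2}$ is diagonally dominant: each diagonal entry is at least the sum of the absolute values of the other entries in its row. For all $j\in[k]$ and $s\in[p]$, with $\theta=\Sigma^{1/2}\beta_j^*$ and $T=\ip{v}{\theta}-\theta_sv_s$, the conditional moments $\E[v_s\mid T]$ and $\E[v_s^2\mid T]$ are non-random.
\end{assumption}

Proportionality now holds approximately. The first bound below corresponds to \cite[Theorem 4]{wang}. The second is the one that controls the scale.

\begin{theorem}\label{thm:bias}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, we have $\tau\le4\rho_\infty$ and
\begin{align*}
\|\beta_j^{ols}-\beta_j^*/c_j\|_\infty&\le16G\kappa^3r\sqrt{\rho_2}\,\tau B_j^2/\sqrt p,\\
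\|\Sigma^{1/2}(\beta_j^{ols}-\beta_j^*/c_j)\|_2&\le32G\kappa^3r^2\rho_2B_j^2/\sqrt p .
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:sub}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $m\ge Cp$. With probability at least $1-ke^{-p}$, the following hold for all $j\in[k]$.
\begin{enumerate}
\item[(a)] Each of $\ell_j-1$ and $\hat\ell_j-1$ has a root in $(0,\bar c_j)$.
\item[(b)] If $c_j>0$ and $|\ell_j'|\ge M>0$ on $[0,\max\{\bar c_j,c_j\}]$, then every root $\hat c_j\in(0,\bar c_j)$ gives
\begin{equation}\label{eq:main}
\|\hat\beta_j-\beta_j^*\|_\infty\le C(\lambda^{-1/2}+B_j)\sqrt{\frac pm}+C(\sqrt{\rho_2}\,\tau+\rho_2B_j)\frac{B_j^2}{\sqrt p}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sub}
Put $B=B_j$ and $\bar B=\max\{1,B\}$. Theorems 5 and 6 of \cite{wang} also treat $c_j$ as a positive constant. They assume $n\ge\Omega(\|\Sigma\|_2p^2\rho_2\rho_\infty^2B^2\bar B^2)$ and state the bound
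\begin{equation}\label{eq:printed}
O\Big(\sqrt{\rho_2}\rho_\infty\lambda^{-1/2}B\bar B\sqrt{\frac pm}+\rho_2\rho_\infty^2\frac{\bar B^2B^2}{\sqrt p}\Big).
\end{equation}
Since $\lambda\le r^2$, $\tau\le4\rho_\infty$ and $\rho_2,\rho_\infty\ge1$, every term of \eqref{eq:main} other than $\lambda^{-1/2}\sqrt{p/m}$ is dominated by \eqref{eq:printed}. That term is dominated too when $B$ is bounded away from zero, and then \eqref{eq:printed} follows as printed. The term is present in the proof in \cite{wang} and is lost in the final simplification.

It cannot be dropped. Take $k=1$, $m=n$, $f_1(t)=t$, $x$ uniform on $\{\pm p^{-1/2}\}^p$, $z_1$ a random sign, $\epsilon\sim\mathcal N(0,1)$, and $\beta_1^*=(B,0,\dots,0)$ with $B\le1$. The assumptions hold with absolute constants, and $\hat c_1=1$. Given a design matrix $X$ of full column rank, the first coordinate of the error is a centered Gaussian with variance
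\[
[(X^TX)^{-1}]_{11}\ge1/(X^TX)_{11}=p/n .
\]
So the error is at least $p/\sqrt n=\lambda^{-1/2}\sqrt{p/n}$ with probability at least $\Pr(|\mathcal N(0,1)|\ge\sqrt p)$. For large $p$ this exceeds the permitted failure probability $4e^{-p}$. Yet \eqref{eq:printed} tends to $0$ as $B\to0$ with $n$ and $p$ fixed.
\end{remark}

\section{Omitted Proofs}\label{sec:proofs}
We condition on $S$, fix $j$ and drop it from the notation. By a union bound, it suffices to achieve failure probability $e^{-p}$ for this $j$. Put $u=z_jy$, $\delta=\sqrt{p/m}$ and
\[
\theta=\Sigma^{1/2}\beta^*,\qquad b=\Sigma^{1/2}\beta^{ols},\qquad \hat b=\Sigma^{1/2}\tilde\beta^{ols},\qquad d=b-\theta/c .
\]
The links grow at most quadratically, so all expectations below exist. Definition \ref{def:model} gives $\E[u\mid x]=f(\ip v\theta)$, and hence
\begin{equation}\label{eq:mom}
b=\E[uv]=\E[vf(\ip v\theta)].
\end{equation}
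Since $\E[vv^T]=I$, we have $\|b\|_2^2=\E[u\ip vb]\le(\E u^2)^{1/2}\|b\|_2$. Under Assumption \ref{a1} this gives
\begin{equation}\label{eq:b}
\|b\|_2\le\sqrt2\,\gamma .
\end{equation}

\begin{proof}[{\bf Proof of Theorem \ref{thm:stein}}]
Here $v$ is standard Gaussian. Integrating \eqref{eq:mom} by parts in each coordinate gives $b=\theta\,\E f'(\ip v\theta)=\theta/c$. Hence $\ell(c)=c\,\E f'(\ip v\theta)=1$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:bias}}]
Fix $s\in[p]$ and let $T=\ip v\theta-\theta_sv_s$. The conditional moments are non-random, so $\E[v_s\mid T]=0$ and $\E[v_s^2\mid T]=1$. Expand
\[
f(\ip v\theta)=f(T)+\theta_sv_sf'(T)+R,\qquad|R|\le G\theta_s^2v_s^2/2 .
\]
Multiplying by $v_s$ and taking expectations gives $b_s=\theta_s\E f'(T)+\E[v_sR]$. Also $|\E f'(T)-1/c|\le G|\theta_s|\,\E|v_s|$. Since $\E|v_s|\le1\le\E|v_s|^3\le3^{3/2}\kappa^3$, we get
\[
|d_s|\le G\theta_s^2\big(\E|v_s|+\tfrac12\E|v_s|^3\big)\le8G\kappa^3\theta_s^2 .
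\]
Thus $\|d\|_\infty\le8G\kappa^3h^2B^2$, where $h=\|\Sigma^{1/2}\|_\infty$. Diagonal dominance and $p\lambda\le\operatorname{tr}\Sigma\le r^2$ give
\begin{equation}\label{eq:h}
h\le2\|\Sigma\|_2^{1/2}\le2r\sqrt{\rho_2/p}.
\end{equation}
The two bounds now follow from $\|\Sigma^{-1/2}d\|_\infty\le(\tau/h)\|d\|_\infty$ and $\|d\|_2\le\sqrt p\,\|d\|_\infty$. Finally, $\Sigma^{-1/2}=\Sigma^{1/2}\Sigma^{-1}$ and $h^2\le4\|\Sigma\|_2\le4\|\Sigma\|_\infty$ give $\tau\le h^2\|\Sigma^{-1}\|_\infty\le4\rho_\infty$.
\end{proof}

The sample enters only through the next lemma, which serves both cases.

\begin{lemma}\label{lem:sample}
Let Assumptions \ref{a1}--\ref{a3} hold and let $m\ge Cp$. With probability at least $1-e^{-p}$, the vector $\hat b$ is well defined,
\[
\|\hat b-b\|_2\le C\delta,\qquad\sup_{0\le t\le\bar c}|\hat\ell(t)-\ell(t)|\le C\delta,
\]
and each of $\ell-1$ and $\hat\ell-1$ has a root in $(0,\bar c)$.
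\end{lemma}

\begin{proof}[{\bf Proof of Lemma \ref{lem:sample}}]
Write $P_Q$ for the average over the samples in $Q\subseteq[n]$, and $P_n=P_{[n]}$. Let $\xi=(v,u)\in\R^{p+1}$ and $W=\ip vb$. Let $f''$ be the derivative of the Lipschitz function $f'$, set to $0$ on the null set where it does not exist. Define
\[
A_Q=(P_Q-\E)[\xi\xi^T],\qquad J=\int_0^{\bar c}\big|(P_n-\E)[Wf''(\alpha W)]\big|\,d\alpha .
\]
Lemma \ref{lem:mgf} applies to $\ip\xi w^2$, for any unit vector $w$, with $K=2(\kappa+\gamma)^2$. By \eqref{eq:b} and $|f''|\le G$, it also applies to $Wf''(\alpha W)$ with $K=\sqrt2G\kappa\gamma$. Sum the first bound over the set in Lemma \ref{lem:net}. Average the second over $\alpha$ and use Jensen's inequality. For $Q\in\{S,[n]\}$ this gives
\[
\E\exp\big(\tfrac12\sqrt{|Q|p}\,\|A_Q\|_2\big)\le e^{Cp},\qquad \E\exp\big(\sqrt{np}\,J/\bar c\big)\le e^{Cp}.
\]
By Markov's inequality, each of $\|A_S\|_2$, $\|A_{[n]}\|_2$ and $J$ is at most $C\delta$ outside an event of probability $e^{-3p}\le e^{-p}/3$. Assume that all three bounds hold.

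The matrices $P_S[vv^T]-I$ and $P_n[vv^T]-I$ and the vector $P_n[uv]-b$ are blocks of $A_S$ or $A_{[n]}$. So their norms are at most $C\delta\le1/2$. In particular $V=P_S[vv^T]$ satisfies $\|V^{-1}\|_2\le2$, and by \eqref{eq:b},
\[
\|\hat b-b\|_2=\big\|V^{-1}\big(P_n[uv]-b-(V-I)b\big)\big\|_2\le C\delta .
\]
Cauchy--Schwarz and $\|P_n[vv^T]\|_2\le2$ then give $P_n|\ip v{\hat b-b}|\le C\delta$.

Now let $0\le t\le\bar c$. Since $f'(tW)=f'(0)+\int_0^tWf''(\alpha W)\,d\alpha$, Fubini's theorem gives $|(P_n-\E)f'(tW)|\le J$. Therefore
\begin{align*}
|\hat\ell(t)-\ell(t)|&\le t\,P_n\big|f'(t\ip v{\hat b})-f'(tW)\big|+t\,\big|(P_n-\E)f'(tW)\big|\\
&\le G\bar c^{\,2}P_n|\ip v{\hat b-b}|+\bar cJ\le C\delta .
\end{align*}
For $m\ge Cp$ this is at most $\eta$. Both $\ell$ and $\hat\ell$ are continuous, vanish at $0$ and exceed $1$ at $\bar c$, so the roots exist.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sub}}]
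Work on the event of Lemma \ref{lem:sample}, which gives (a). By the definition of $c$,
\[
|1-\ell(c)|=c\,\big|\E[f'(\ip v\theta)-f'(\ip v{cb})]\big|\le Gc^2\,\E|\ip vd|\le Gc^2\|d\|_2 .
\]
Let $\hat c\in(0,\bar c)$ satisfy $\hat\ell(\hat c)=1$. Since $|\ell'|\ge M$ between $c$ and $\hat c$,
\begin{equation}\label{eq:root}
M|\hat c-c|\le|\ell(\hat c)-\hat\ell(\hat c)|+|1-\ell(c)|\le C(\delta+\|d\|_2).
\end{equation}
The definitions also give the identity
\begin{equation}\label{eq:id}
\hat\beta-\beta^*=\hat c\,\Sigma^{-1/2}(\hat b-b)+\hat c\,\Sigma^{-1/2}d+\frac{\hat c-c}{c}\,\beta^* .
\end{equation}
Hence
\[
\|\hat\beta-\beta^*\|_\infty\le C\lambda^{-1/2}\delta+\bar c\,\|\Sigma^{-1/2}d\|_\infty+CB(\delta+\|d\|_2).
\]
Inserting the two bounds of Theorem \ref{thm:bias} gives \eqref{eq:main}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:gauss}}]
Again Lemma \ref{lem:sample} gives (a). The derivation of \eqref{eq:root} and \eqref{eq:id} did not use Assumption \ref{a4}. Now $d=0$ by Theorem \ref{thm:stein}, and $\|\beta^*\|_2=c\|\Sigma^{-1/2}b\|_2\le C\lambda^{-1/2}$ by \eqref{eq:b}. So these two formulas give
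\[
\|\hat\beta-\beta^*\|_2\le C\lambda^{-1/2}\delta
\]
for every root $\hat c\in(0,\bar c)$ such that $|\ell'|\ge M/2$ between $c$ and $\hat c$. This proves the last claim of (b).

It remains to check this condition for the smallest positive root when the slope bound is given only on $[0,c]$. Let $g\sim\mathcal N(0,1)$ and $\sigma=\|b\|_2$. If $\sigma>0$, integration by parts gives $\ell(t)=\E[gf(t\sigma g)]/\sigma$, so
\[
\ell'(t)=\E[g^2f'(t\sigma g)].
\]
This also holds for $\sigma=0$, where $\ell(t)=tf'(0)$. Thus $\ell'$ is Lipschitz with constant $G\sigma\E|g|^3\le3G\gamma$. As $\ell(0)=0$ and $\ell(c)=1$, the slope on $[0,c]$ is positive. Hence $\ell'\ge M/2$ on $[0,a]$, where $a=c+M/(6G\gamma)$.

If $a\ge\bar c$, then $\hat c<a$ by (a). Otherwise, for $m\ge Cp$,
\[
\hat\ell(a)\ge1+\frac{M^2}{12G\gamma}-C\delta>1,
\]
and again $\hat c<a$. In both cases $c$ and $\hat c$ lie in $[0,a]$, as required.
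\end{proof}

\section{Conclusion}\label{sec:conc}
We proved the Gaussian and sub-Gaussian error bounds for scaled least squares, with or without sub-sampling, from a Taylor expansion, a scalar exponential moment bound, a net for the sample covariance and a one-dimensional integral. Two questions are left open here: 1) whether the dependence of the bias term in \eqref{eq:main} on the condition numbers is optimal; 2) under what conditions Newton's iteration finds the required root when $f_j'$ is only Lipschitz.

\end{document}
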